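# Short proofs for the dual representation of φ-divergences and its estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Keziou (2003) is a dual representation of divergences. We prove it in a few lines for strictly convex differentiable generators. Infinite divergences are allowed, and the maximizer is unique when the divergence is finite. The argument is that of Liese and Vajda, and we have not found a simpler one. The simplification we obtain concerns Keziou's efficiency theorem. Under its regularity conditions, $\varphi''(1)>0$ and a stationarity condition, the minimum dual divergence estimate solves the likelihood equation exactly, with probability tending to one. A counterexample shows that the stationarity condition cannot be omitted.

## Version française abrégée

Nous démontrons la représentation duale de Keziou [6] par l'argument de Liese et Vajda [7], que nous n'avons pas su simplifier. Le maximiseur est unique si la divergence est finie. Nous simplifions ensuite la preuve de l'efficacité des estimateurs associés. Sous les hypothèses de régularité de [6], si $\varphi''(1)>0$ et si une condition de stationnarité est satisfaite, ils résolvent l'équation de vraisemblance avec une probabilité tendant vers un. Un contre-exemple montre que cette condition ne peut être omise.

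## 1. Introduction and notations

Throughout, $\varphi:[0,\infty)\to[0,\infty]$ is finite, differentiable and strictly convex on $(0,\infty)$, with $\varphi(1)=0$. The values $\varphi(0)$ and $\varphi'(0)$ are defined as limits. For probability measures $Q\ll P$ on $(\mathcal X,\mathcal B)$, write
$$r:=\frac{dQ}{dP},\qquad \phi(Q,P):=\int\varphi(r)\,dP .$$
Let $D$ be the interval on which $\varphi'$ is finite, so that $D=(0,\infty)$ or $D=[0,\infty)$. On $D$, the function $\varphi$ is finite and continuous, and $\varphi'$ is strictly increasing. We denote by $h:\varphi'(D)\to D$ the inverse of $\varphi'$, and we put $\psi(t):=t\varphi'(t)-\varphi(t)$.

Keziou [6, Theorem 2.1] obtained the dual representation from Fenchel duality on a locally convex space of signed measures; see also [3]. Nguyen, Wainwright and Jordan [8] use the conjugate of $\varphi$ pointwise. The simplest proof known to us is due to Liese and Vajda [7], who integrate the tangent line inequality. It is written out for parametric families of equivalent measures in [5] and [2].

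Our proof of the representation is theirs, arranged so that vanishing densities and infinite divergences need no separate treatment. It is much shorter than the route of [6], but **we do not claim that it improves on [7]**. Remark 1 shows that the one inequality it uses is itself a special case of the theorem.

We do obtain a simpler proof of the final result of [6], the efficiency of minimum dual divergence estimates (Theorem 2.3 there; see also [4]). The standard treatment of such a min–max estimate expands two first-order equations jointly and inverts a $2d\times2d$ Hessian. We add the two equations instead. Their sum vanishes on the diagonal, and this reduces the problem to the likelihood equation. The theorem as printed needs two corrections, which are given in Sections 2.2 and 2.3.

The closest earlier work is that of Broniatowski [2], who identifies these estimates with the maximum likelihood estimate (MLE) in full exponential families. The value and the gradient of the criterion on the diagonal are computed there for such families. Al Mohamad [1] observed numerically that the two estimates are close in other models. We do not know an earlier proof of their exact agreement, with probability tending to one, in the setting of Theorem 2.2 below.

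## 2. Results

### 2.1. The dual representation

**Theorem 2.1.** *Let $Q\ll P$. Let $\mathcal F$ be a class of measurable $Q$-integrable functions with values in $\varphi'(D)$, and assume that $\varphi'(r)\in\mathcal F$. Put*
$$J(f):=\int f\,dQ-\int\big\{f\,h(f)-\varphi(h(f))\big\}\,dP .$$
*Then*
$$\phi(Q,P)=J(\varphi'(r))=\sup_{f\in\mathcal F}J(f), \tag{1}$$
*where the supremum runs over those $f$ for which the second integral exists in $[-\infty,\infty]$. If $\phi(Q,P)<\infty$, this integral exists for every $f\in\mathcal F$, and $\varphi'(r)$ is the only maximizer, up to $P$-null sets.*

**Proof.** Let $f\in\mathcal F$ and $u:=h(f)$. At each point of $\mathcal X$, the function $t\mapsto\varphi(t)-tf$ has derivative $\varphi'(t)-\varphi'(u)$, so $u$ is its only minimizer on $D$. Hence
$$\Delta:=\varphi(r)-\varphi(u)-f\,(r-u)\ge0,$$
with equality exactly where $u=r$, that is, where $f=\varphi'(r)$. Since $fr$ is $P$-integrable with integral $\int f\,dQ$,
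$$J(f)=\int\big(\varphi(r)-\Delta\big)\,dP, \tag{2}$$
each side existing whenever the other does. Thus $J(f)\le\phi(Q,P)$, with equality for $f=\varphi'(r)$.

If $\phi(Q,P)<\infty$, then (2) equals $\phi(Q,P)-\int\Delta\,dP$. This always exists, and it equals $\phi(Q,P)$ only if $\Delta=0$ $P$-a.s. ∎

This contains Theorem 2.1 of [6], without its $\mathcal C^2$ assumption. The remainder $\Delta$ is the usual Bregman divergence.

**Remark 1.** Let $s\ne t$ in $D$. On a two-point space, take $P=(\varepsilon,1-\varepsilon)$ with $\varepsilon$ small, and $r=\big(t,(1-\varepsilon t)/(1-\varepsilon)\big)$. Let $f$ equal $\varphi'(s)$ at the first point and $\varphi'(r)$ at the second. For $\mathcal F=\{f,\varphi'(r)\}$, the theorem says precisely that
$$\varphi(t)>\varphi(s)+\varphi'(s)(t-s).$$
So every proof of the theorem establishes this inequality. The proof above adds only one integration.

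**Remark 2.** Uniqueness can fail when the divergence is infinite. Take $\varphi(t)=-\log t+t-1$ and $r>0$ with $\int\log r\,dP=-\infty$. For every $a>0$, the function $\varphi'(ar)=1-1/(ar)$ is $Q$-integrable, and
$$J(\varphi'(ar))=1-\frac1a-\int\log(ar)\,dP=+\infty .$$

### 2.2. The estimates and their asymptotic behaviour

Let $\{P_\theta:\theta\in\Theta\subset\mathbb R^d\}$ be an identifiable model, with positive densities $p_\theta$ relative to a $\sigma$-finite measure $\lambda$. Let $P_n$ be the empirical measure of an i.i.d. sample from $P_{\theta_0}$, where $\theta_0$ is interior to $\Theta$. We write $Pv$ for $\int v\,dP$. Put
$$g(\theta,\alpha,x):=\varphi'\Big(\frac{p_\alpha(x)}{p_\theta(x)}\Big)p_\alpha(x),\qquad 
m(\theta,\alpha,x):=\int g(\theta,\alpha,\cdot)\,d\lambda-\psi\Big(\frac{p_\alpha(x)}{p_\theta(x)}\Big),$$
where $g(\theta,\alpha,\cdot)$ is assumed $\lambda$-integrable for all $\theta,\alpha$.

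By (1), $\phi(P_\alpha,P_{\theta_0})=\sup_\theta P_{\theta_0}m(\theta,\alpha)$. With $M_n:=P_nm$, the estimates of [6] are
$$\hat\theta_n(\alpha):=\arg\max_\theta M_n(\theta,\alpha),\qquad 
\hat\alpha_n:=\arg\min_\alpha\sup_\theta M_n(\theta,\alpha),\qquad 
\hat\theta_n:=\hat\theta_n(\hat\alpha_n).$$

A dot denotes differentiation in the parameter, and $s_\theta:=\dot p_\theta/p_\theta$ is the score. The following conditions are drawn from (C.5)–(C.8) of [6]. In them, $B$ is an open ball centred at $\theta_0$, and a $\lambda$-null set has been removed from $\mathcal X$.

- **(A.1)** The estimates $\hat\alpha_n$ and $\hat\theta_n$ exist and tend to $\theta_0$ in probability.
- **(A.2)** The function $\varphi$ is $\mathcal C^3$, and $\theta\mapsto p_\theta(x)$ is twice differentiable on $B$. A $\lambda$-integrable function dominates $\dot p_\theta$ on $B$, and also the first and second derivatives of $g$ in $(\theta,\alpha)$ on $B\times B$.
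- **(A.3)** The function $m(\cdot,\cdot,x)$ is $\mathcal C^3$ on $B\times B$, with third derivatives bounded by $H(x)$, where $P_{\theta_0}H<\infty$.
- **(A.4)** The matrix $I:=P_{\theta_0}s_{\theta_0}s_{\theta_0}^t$ exists and is invertible.

We also assume $c:=\varphi''(1)>0$, which is implicit in [6], where one divides by this number. Finally we need the first-order equation of the outer minimization, as does the joint expansion:

- **(S)** With probability tending to one, $\partial_\alpha M_n(\hat\theta_n,\hat\alpha_n)=0$.

**Theorem 2.2.** *Assume (A.1)–(A.4), $c>0$ and (S). Then, with probability tending to one,*
$$\hat\theta_n=\hat\alpha_n\qquad\text{and}\qquad P_ns_{\hat\alpha_n}=0 .$$
*Both $\sqrt n(\hat\alpha_n-\theta_0)$ and $\sqrt n(\hat\theta_n-\theta_0)$ converge in law to $N(0,I^{-1})$. If the MLE is consistent, both estimates equal it with probability tending to one.*

**Proof.** *Identities on the diagonal.* We have $\varphi'(1)=\psi(1)=0$, $\psi'(1)=c$ and, by (A.2), $\int\dot p_\alpha\,d\lambda=0$. Hence, for $\alpha\in B$,
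$$m(\alpha,\alpha)=0,\qquad \partial_\theta g(\alpha,\alpha)=-c\,\dot p_\alpha,\qquad \partial_\theta m(\alpha,\alpha)=c\,s_\alpha. \tag{3}$$
Let $T:=\partial_\theta+\partial_\alpha$ be differentiation along the diagonal, and let $K$ be the Jacobian matrix of $Tm$ in $\theta$. Differentiating (3) in $\alpha$ gives
$$Tm(\alpha,\alpha)=0,\qquad T\partial_\theta g(\alpha,\alpha)=-c\,\ddot p_\alpha,\qquad K(\alpha,\alpha)=c\,\dot s_\alpha. \tag{4}$$
By the middle identity, $\ddot p_\alpha$ is dominated, so $\int\ddot p_{\theta_0}\,d\lambda=0$. Therefore $P_{\theta_0}K(\theta_0,\theta_0)=-cI$.

By (A.3), $K(\cdot,\cdot,x)$ is Lipschitz on $B\times B$, with constant a fixed multiple of $H(x)$. The law of large numbers then gives the following fact:

$(*)$ The average of $P_nK$ over a random segment whose endpoints tend to $(\theta_0,\theta_0)$ in probability converges in probability to $-cI$.

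*The two estimates coincide.* We work on events of probability tending to one. As $\hat\theta_n$ is an interior maximizer, $\partial_\theta M_n(\hat\theta_n,\hat\alpha_n)=0$. Adding (S), we see that $TM_n$ vanishes at $(\hat\theta_n,\hat\alpha_n)$. By (4), it also vanishes at $(\hat\alpha_n,\hat\alpha_n)$. Integrating its derivative between these two points and using $(*)$, we get
$$\big(-cI+o_P(1)\big)(\hat\theta_n-\hat\alpha_n)=0 .$$
Thus $\hat\theta_n=\hat\alpha_n$. By (3), the equation $\partial_\theta M_n(\hat\theta_n,\hat\alpha_n)=0$ now reads $P_ns_{\hat\alpha_n}=0$.

*The limit law.* The rest is the classical argument for likelihood equations (cf. [9, Chapter 5]). For any consistent sequence $\beta_n$, (4) and $(*)$ applied on the diagonal give
$$P_ns_{\beta_n}=P_ns_{\beta_n}-P_ns_{\hat\alpha_n}=\big(I+o_P(1)\big)(\hat\alpha_n-\beta_n).$$
Taking $\beta_n=\theta_0$, the central limit theorem yields the limit law. Taking for $\beta_n$ a consistent MLE makes the left side zero, which yields the last assertion. ∎

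**Remark 3.** Theorem 2.3 of [6] also states that the two estimates are asymptotically uncorrelated. Theorem 2.2 shows that this clause is incorrect, since they are equal with probability tending to one.

### 2.3. The stationarity condition

The equation in (S) holds whenever $(\hat\theta_n,\hat\alpha_n)\in B\times B$ and $\hat\theta_n(\cdot)$ is defined near $\hat\alpha_n$ and continuous at that point. Indeed, as $\alpha\to\hat\alpha_n$, the definitions of the estimates give
$$0\le M_n(\hat\theta_n(\alpha),\alpha)-M_n(\hat\theta_n(\alpha),\hat\alpha_n)
=\partial_\alpha M_n(\hat\theta_n,\hat\alpha_n)^t(\alpha-\hat\alpha_n)+o(\|\alpha-\hat\alpha_n\|),$$
which forces the gradient to vanish.

Condition (S) is not listed in [6]. Without it, the limit law stated there can fail.

**Proposition 2.3.** *There is a model satisfying the hypotheses of [6, Theorem 2.3], as well as (A.1)–(A.4) and $c=1$, in which $\hat\alpha_n=\theta_0$ for every sample. In particular, $\sqrt n(\hat\alpha_n-\theta_0)$ does not converge to $N(0,I^{-1})$.*

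**Proof.** Take $\varphi(t)=t\log t-t+1$, so that
$$M_n(\theta,\alpha)=\phi(P_\alpha,P_\theta)+1-P_n(p_\alpha/p_\theta).$$
Let $\Theta=[-1,1]\cup\{2,3,\dots\}$ and $\theta_0=0$. For $|\theta|\le1$, let $P_\theta=N(\theta,1)$. For integers $k\ge2$, put
$$p_k(x):=Z_k^{-1}p_1(x)\exp\big(-a_k\mathbf 1_{\{|x|>k\}}\big),\qquad a_k:=e^{k^2/2}.$$
The normalizing constants satisfy $0.8<P_1([-2,2])\le Z_k\le1$ and $Z_k\to1$.

Each log-likelihood ratio grows at most linearly, so $g$ is integrable and all divergences are finite. The smoothness, domination and moment conditions involve only parameters near $0$. There the model is Gaussian and they hold.

Put $b_k(\alpha):=a_kP_\alpha(|x|>k)$. Then
$$\phi(P_\alpha,P_k)=\phi(P_\alpha,P_1)+\log Z_k+b_k(\alpha).$$
Hence, for a fixed sample and fixed $\alpha$,
$$M_n(k,\alpha)=M_n(1,\alpha)+b_k(\alpha)+o(1)\qquad(k\to\infty).$$

Gaussian tail estimates give $b_k(0)\le0.8/k$, and $b_k(\alpha)\to\infty$ for $0<|\alpha|\le1$. The latter also holds for integers $\alpha=j\ge2$, because $p_j\ge e^{-a_j}p_1$. So $\sup_\theta M_n(\theta,\alpha)=\infty$ for every $\alpha\ne0$. For $\alpha=0$, the supremum is finite and attained, since $M_n(\cdot,0)$ is continuous on $[-1,1]$ and $M_n(k,0)\to M_n(1,0)$. Therefore $\hat\alpha_n=0$.

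It remains to check that $\hat\theta_n(0)$ is consistent. On $[-1,1]$, the continuous functions $\theta\mapsto p_0(x)/p_\theta(x)$ have the integrable envelope $e^{1/2+|x|}$. Hence $M_n(\theta,0)$ converges uniformly, almost surely, to $\theta^2/2+1-e^{\theta^2}$, whose only maximizer is $0$. For the remaining parameters,
$$\sup_{k\ge2}M_n(k,0)\le1.9-0.8\,P_n(p_0/p_1)\longrightarrow1.9-0.8\,e<0=M_n(0,0)\quad\text{a.s.}$$
Thus $\hat\theta_n(0)\to0$ almost surely. ∎
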